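# Optimal Communication for Convex Federated Learning Beyond Consensus, without Smoothness or Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning beyond consensus trains one local model per device and requires local model $i$ to lie within squared distance $\gamma_i$ of a global model. We determine the communication complexity of this problem for arbitrary bounded convex losses, up to logarithmic factors. Let $R$ bound the model norm, let $\eta$ be the accuracy required of every proximity constraint, and put $\kappa=R/\sqrt\eta$. With $N$ devices, at most $S$ of them active per round, the optimal number of rounds is
$$\tilde\Theta\Big(\kappa+\frac{N\kappa^{2/3}+\sqrt N\,\kappa}{S}\Big).$$
This bound involves no smoothness, Lipschitz or heterogeneity constant. It does not depend on the $\gamma_i$, and the accuracy in the losses enters only logarithmically. At the same cost, the server can optimize the tolerances themselves under any convex criterion. Our algorithm, `GibbsBC`, replaces each device's Lagrange multiplier by a Gibbs distribution, which the device summarizes in two vectors and logarithmically many scalars. The matching lower bound holds for all randomized algorithms with exact local proximal oracles.

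## 1 Introduction

Federated learning (FL) fits a model to data that remain on $N$ devices attached to a server (McMahan et al., 2017). Its classical form is
$$\min_{x\in\mathcal X}\ \frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where $f_i$ is the loss of device $i$. When the devices hold different data, a solution of (1) can serve some of them poorly, while purely local training discards what they could learn from one another.

Bedi et al. (2022) proposed a formulation between these extremes. Each device keeps its own model $x_i$, subject to a hard constraint $\|x_i-z\|^2\le\gamma_i$ that ties it to a global model $z$. Their primal-dual method, `FedBC`, samples devices and uses one scalar multiplier per device. Its stationarity bound, stated for smooth and possibly non-convex losses, contains a heterogeneity term that does not decrease with more communication. The tolerances $\gamma_i$ are set by a heuristic. This leaves a basic question open, even for convex losses:

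*How much communication does it take to calibrate global and local models, and must that cost grow with heterogeneity?*

We answer this question for convex losses. Heterogeneity plays no role, and neither does the regularity of the losses.

**Contributions.**

**(1)** We give an algorithm that solves the beyond-consensus problem with $\tilde O(N\kappa^{2/3}+\sqrt N\kappa)$ device contacts. With large enough cohorts it takes $\tilde O(\kappa)$ rounds (Theorem 4.2). The losses need only be convex and bounded.

**(2)** We prove that both bounds are optimal up to logarithms, for every common tolerance $\gamma\in[0,R^2/2]$ (Theorem 4.3). This settles the number of rounds for every cohort size.

**(3)** The upper bound covers a general multi-criterion problem in which the tolerances are decision variables and the average loss is replaced by any monotone convex criterion. For smooth losses, the criterion may also involve the performance of the global model (Corollary 4.5).

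**Related Works.** Most theory for personalized FL uses a quadratic penalty in place of the hard constraints. Hanzely et al. (2020) obtain optimal methods for that objective with smooth, strongly convex losses. A penalty does not certify the constraint of each individual device.

The closest techniques come from minimizing the maximum of $N$ convex functions by ball-oracle acceleration (Carmon et al., 2020, 2021, 2024). Those results would apply if the optimal loss level of every device were known in advance. Even then, their bounds with device sampling grow with a Lipschitz constant, which here costs a power of $\gamma/\eta$. In our problem the $N$ loss levels are unknown, they are coupled through the objective, and they enter with unbounded curvature. Handling these variables is our main technical contribution. Appendix A gives further context and credits the ideas we borrow.

## 2 Problem Formulation

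Device $i$ holds a convex loss $f_i$ on a convex set $\mathcal X_i\subset\mathbb R^d$. The problem of Bedi et al. (2022) is
$$\min_{z,\ x_i\in\mathcal X_i}\ \frac1N\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\|x_i-z\|^2\le\gamma_i\ \ \forall i.\tag{2}$$

We solve a more general problem. The server knows a convex set $\mathcal C$ of admissible profiles $(\nu,\gamma)\in\mathbb R^N\times\mathbb R^N$ of loss levels and tolerances. It also knows a convex criterion $W$. The problem is
$$\mathrm{OPT}=\min_{z,\ x_i\in\mathcal X_i,\ (\nu,\gamma)\in\mathcal C}W(\nu,\gamma)\quad\text{s.t.}\quad f_i(x_i)\le\nu_i,\quad\|x_i-z\|^2\le\gamma_i\ \ \forall i.\tag{3}$$
An **$(\varepsilon,\eta)$-solution** consists of $z$, models $x_i\in\mathcal X_i$ and a profile $(\nu,\gamma)\in\mathcal C$ such that
$$W(\nu,\gamma)\le\mathrm{OPT}+\varepsilon,\qquad f_i(x_i)\le\nu_i+\varepsilon,\qquad\|x_i-z\|^2\le\gamma_i+\eta\quad\forall i.$$

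**Interpretation of $\mathcal C$ and $W$:** Fixing $\gamma$, letting $\nu$ range over $[0,1]^N$ and taking $W=\frac1N\sum_i\nu_i$ gives (2). If $\gamma$ is free subject to a budget on $\sum_i\gamma_i$, problem (3) allocates personalization optimally among the devices. Taking $W=\max_i\nu_i$ asks for fairness to the worst-served device.

**Communication model:** In a *round*, the server selects at most $S$ devices, sends each a message and receives a reply. Each such exchange is a *contact*. A *pass* contacts every device once and takes $\lceil N/S\rceil$ rounds. Messages consist of real numbers. Computation is exact and is not counted.

## 3 `GibbsBC`: Gibbs Multipliers Beyond Consensus

Let $R$ bound the norm of all local models, let $\kappa=R/\sqrt\eta\ge1$, and let $q$ be the allowed failure probability. Put $H=\lceil C\log(2N\kappa/(\varepsilon q))\rceil$ for a large absolute constant $C$. In this section and in Appendices B and C, we choose the unit of length so that $\eta=2H$, and hence $R=\kappa\sqrt{2H}$. Set
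$$M=\frac{3R^2}{\varepsilon},\qquad r=\frac1{8H},\qquad\theta=\Big(\frac rR\Big)^{2/3},\qquad\tau=17e^{-H/4}.$$

For $s\ge0$, device $i$ can solve
$$\ell_i(z,s)=\min_{x\in\mathcal X_i}\Big\{sf_i(x)+\tfrac12\|x-z\|^2\Big\},\tag{4}$$
whose minimizer we denote by $x_i(z,s)$. This is the local problem of `FedBC` with multiplier $1/(2s)$. We average over all multipliers instead of selecting one. For $w=(z,\nu,\gamma)$, define
$$u_i(w,s)=\ell_i(z,s)-s\nu_i-\frac{\gamma_i}2,\qquad F(w)=\log\Big(\frac1{NM}\sum_{i=1}^N\int_0^Me^{u_i(w,s)}\,ds\Big).\tag{5}$$
A feasible point of (3) has $F\le0$, and a point with $F\le1$ is nearly feasible. We therefore minimize $F$ over $\mathbb R^d\times\mathcal C_V$, where $\mathcal C_V=\{(\nu,\gamma)\in\mathcal C:W(\nu,\gamma)\le V\}$, and bisect on $V$.

**Device summaries.** Fix an anchor $w^0=(z^0,\nu^0,\gamma^0)$. Let $\mathbb E_i$ denote expectation when $s\in[0,M]$ has density proportional to $e^{u_i(w^0,s)}$. Let $\bar s_i$ and $\sigma_i$ be the mean and standard deviation of $s$, and put $X=(s-\bar s_i)/\sigma_i$. The device regresses $g_i(s)=z^0-x_i(z^0,s)$ on $X$:
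$$\bar g_i=\mathbb E_i[g_i],\qquad\tilde g_i=\mathbb E_i[Xg_i],\qquad\xi_i(s)=g_i(s)-\bar g_i-X\tilde g_i.$$
Its summary consists of:

- the two vectors $\bar g_i$ and $\tilde g_i$;
- the scalars $\bar s_i$, $\sigma_i$ and $\pi_i=M^{-1}\int_0^Me^{u_i(w^0,s)}ds$;
- the values of $m_i(b)=\log\mathbb E_ie^{bX}$ on the grid $\{0\}\cup\{\pm2^j:j\in\mathbb Z,\ |j|\le H\}$.

**The model.** The server computes $F(w^0)=\log(\frac1N\sum_i\pi_i)$, the weights $p_i=\pi_i/\sum_j\pi_j$, and the piecewise linear interpolant $\hat m_i$ of $m_i$ on the grid. It then forms
$$\alpha_i(w)=\langle\bar g_i,z-z^0\rangle-\bar s_i(\nu_i-\nu_i^0)-\tfrac12(\gamma_i-\gamma_i^0),\qquad\beta_i(w)=\langle\tilde g_i,z-z^0\rangle-\sigma_i(\nu_i-\nu_i^0),$$
$$\Phi(w)=\tfrac12\log\sum_ip_i\exp\big(2\alpha_i(w)+\hat m_i(2\beta_i(w))\big).$$
The device keeps what its summary omits:
$$Y_i(z,s)=\langle\xi_i(s),z-z^0\rangle,\qquad D_i(z,s)=\ell_i(z,s)-\ell_i(z^0,s)-\langle g_i(s),z-z^0\rangle,$$
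$$Q_i(z)=\mathbb E_i\big[\chi(D_i(z,s))+4Y_i(z,s)^2\big].$$
Here $\chi(t)=t+4t^2$ on $[0,1]$ and $\chi(t)=9t-4$ for $t\ge1$.

Given a center $y$ and a weight $\rho>0$, we approximate $P(w)=F(w)+\frac\rho2\|z-y\|^2$ on $\mathcal W=\mathbb B(y,r)\times\mathcal C_V$ by
$$\mathcal M(w)=F(w^0)+\Phi(w)+\sum_ip_iQ_i(z)+\frac\rho2\|z-y\|^2.\tag{6}$$
The profile $(\nu,\gamma)$ appears only in $\Phi$, which the server knows. The $Q_i$ are smooth and convex, so (6) can be minimized by sampling devices.

> **Algorithm 1: `GibbsBC` at level $V$**
>
> 1. Set $z_0=v_0=0$, and complete $z_0$ to $w_0$ with any profile in $\mathcal C_V$. Set $\rho_0=16M/(\theta R)^2$ and $T=\lceil(50+\log(48M))/\theta\rceil$.
> 2. For $t=0,\dots,T-1$, stopping early if $\rho_t\le\rho_{\min}:=1/(3\theta^2R^2)$:
>    - Set $y_t=(1-\theta)z_t+\theta v_t$ and $w'=\mathrm{Ball}(y_t,\rho_t)$.
>    - Set $v_{t+1}=v_t+(z'-y_t)/\theta$.
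>    - Using one pass, let $w_{t+1}$ be whichever of $w_t,w'$ has smaller $F$.
>    - Set $\rho_{t+1}=(1-\theta)\rho_t$ if $\|z'-y_t\|\le r/2$, and $\rho_{t+1}=\rho_t$ otherwise.
> 3. Return the last iterate $w$. *Accept* $V$ if $F(w)\le1$, and *reject* it otherwise.

> **Algorithm 2: $\mathrm{Ball}(y,\rho)$**
>
> 1. Complete $z^0=y$ to an anchor $w^0\in\mathcal W$.
> 2. Repeat $J=\lceil CH^3\rceil$ times:
>    - Collect the summaries at $w^0$ in one pass.
>    - Minimize (6) over $\mathcal W$ to expected error $\tau^2$ by mini-batch Katyusha. Device $i$ is sampled with probability $p_i$ and returns $\nabla Q_i$.
>    - Take the result as the new anchor.
> 3. Return the anchor.

The full method runs Algorithm 1 at $V=1$ and then bisects $[0,1]$ to precision $\varepsilon$. A level with $\mathcal C_V=\emptyset$ is rejected. Let $w$ be the point returned at the lowest accepted level. Device $i$ outputs $x_i(z,s_i)$, where $s_i$ maximizes $u_i(w,\cdot)$ on $[0,M]$.

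**Connection to Existing Approaches:** FedProx (Li et al., 2020) and pFedMe (Dinh et al., 2020) use (4) at a fixed $s$, and `FedBC` moves a single $s$ per device by dual ascent. In `GibbsBC`, the vector $\bar g_i$ plays the role of the usual local update. The second vector $\tilde g_i$ tells the server how that update would respond to a change of multiplier.

## 4 Convergence Analysis

Our only assumption is the following.

**Assumption 4.1.** Each $\mathcal X_i\subseteq\mathbb B(0,R)$ is compact and convex, and $f_i:\mathcal X_i\to[0,1]$ is convex and lower semicontinuous. The set $\mathcal C\subseteq[0,1]^N\times[0,4R^2]^N$ is compact and convex, $W:\mathcal C\to[0,1]$ is continuous and convex, and (3) is feasible.

The range $[0,1]$ is a normalization. Any other range rescales $\varepsilon$ and affects only logarithms.

**Theorem 4.2 (Upper bound).** *Let Assumption 4.1 hold, and let $\varepsilon,q\in(0,\frac12]$, $\eta\in(0,R^2]$, $\kappa=R/\sqrt\eta$ and $1\le S\le N$. With probability at least $1-q$, `GibbsBC` returns an $(\varepsilon,\eta)$-solution of (3). It uses*
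$$\tilde O\Big(\kappa+\frac{N\kappa^{2/3}+\sqrt N\kappa}S\Big)\ \text{rounds}\qquad\text{and}\qquad\tilde O\big(N\kappa^{2/3}+\sqrt N\kappa\big)\ \text{contacts}.$$
*Each message contains at most two vectors in $\mathbb R^d$ and $O(H)$ scalars. The notation $\tilde O$ hides only an absolute constant and a fixed power of $\log(2N\kappa/(\varepsilon q))$.*

The proof is in Appendix C. The term $\kappa$ is the sequential depth of the problem. The term $\sqrt N\kappa$ is the familiar cost of accelerated variance reduction. The term $N\kappa^{2/3}$ is the price of satisfying the constraint of every device.

The main obstacle is that the response of a local model to its multiplier can change direction abruptly. A linear prediction of that response is therefore unreliable, yet the server needs one in order to trade loss among devices. Under the Gibbs distribution, the regression residual $\xi_i$ has bounded variance for *every* convex loss (Lemma B.4). Moreover, the error it causes at the optimum is bounded in terms of the current optimality gap (Lemma B.6). Together, these facts make Algorithm 2 converge linearly.

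For the lower bound we use an oracle model. A call to device $i$ at a point $z$ returns $x_i(z,s)$ and $f_i(x_i(z,s))$ for all $s\ge0$. In one contact, a device may make $K$ adaptive calls at points of norm at most $KR$ and report everything. The number $K$ is arbitrary but does not depend on $d$. This model contains `GibbsBC`.

**Theorem 4.3 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds. Let $N\ge2$, $\gamma\in[0,R^2/2]$, $\kappa\ge1/c$ and $K\ge1$, and let $d$ be sufficiently large. Suppose a randomized algorithm finds an $(\varepsilon,\eta)$-solution of (2) with $\gamma_i\equiv\gamma$, with probability at least $2/3$, on every instance satisfying Assumption 4.1. Then its worst-case number of rounds is at least $c\kappa$, and its worst-case number of contacts is at least $c(N\kappa^{2/3}+\sqrt N\kappa)$.*

*If $\varepsilon\le1/(128N\kappa^4)$, the same bounds hold for smooth losses on the common domain $\mathbb B(0,R)$.*

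The proof is in Appendix D. A round contains at most $S$ contacts, so Theorem 4.2 is tight up to logarithms for every $S$. We record two consequences, proved in Appendix E.

**Corollary 4.4 (Exact feasibility).** *In (2), let Assumption 4.1 hold with a common domain $\mathcal X$, $G$-Lipschitz losses and $\gamma_i\ge\gamma>0$. With full participation allowed, an exactly feasible, $3\varepsilon$-optimal point can be found with probability $1-q$ in*
$$\tilde O\Big(1+\min\Big\{\frac{GR}\varepsilon,\ R\sqrt{\frac{G}{\varepsilon\sqrt\gamma}}\Big\}\Big)\ \text{rounds}.$$

Thus any fixed positive tolerance improves the usual $\varepsilon^{-1}$ rate of nonsmooth consensus optimization to $\varepsilon^{-1/2}$.

**Corollary 4.5 (Global and local performance).** *Suppose in addition that each $f_i$ extends to a convex $L$-smooth function on $\mathbb R^d$, with $L\ge R^{-2}$ and values in $[0,1]$ on $\mathbb B(0,4R)$. Add to (3) the constraints $f_i(z)\le\mu_i$, and let $\mathcal C$ and $W$ also depend on $\mu\in[0,1]^N$. Assume the new problem is feasible with $\|z\|\le R$, and define $\mathrm{OPT}$ over such $z$. Then Theorem 4.2 holds, and the output also satisfies $f_i(z)\le\mu_i+L\eta/2$ for all $i$.*

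## 5 Conclusions

For convex losses, the communication cost of learning beyond consensus is determined, up to logarithms, by $N$, $S$ and $R/\sqrt\eta$. Heterogeneity does not increase it, and neither does optimizing the tolerances.

Our results concern communication only. Each reply integrates over a one-parameter family of exact local solutions, and we have not optimized this computation or the logarithmic factors. The server must also be able to choose which devices to contact. Non-convex losses are not covered.

# Appendix

## A Additional Context for Related Work

**Personalization with constraints:** Ebrahimi et al. (2026) study device-specific constraint sets and obtain $O(\varepsilon^{-2})$ rounds for suboptimality. Gruntkowska et al. (2025) use minimization over a ball as an algorithmic step. Woodworth and Srebro (2016) determine the proximal-oracle complexity of the consensus problem (1), in terms of Lipschitz or smoothness constants.

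**Ball acceleration:** For the maximum of $N$ convex functions that are $G$-Lipschitz and $O(G^2/\epsilon)$-smooth, Carmon et al. (2021) reach accuracy $\epsilon$ with $\tilde O(N(GR/\epsilon)^{2/3}+\sqrt NGR/\epsilon)$ queries. They also prove a matching lower bound, and the shape of our rate originates there. For $L$-smooth functions, Carmon et al. (2024) obtain $\tilde O(N(LR^2/\epsilon)^{1/3}+(GR/\epsilon)^2)$ queries by linearizing at the center of each ball. Asi et al. (2021) and Carmon and Hausler (2022) treat nonsmooth and distributionally robust objectives. In these works the losses depend only on the shared model.

**Borrowed ideas:** Soft-max smoothing goes back to Nesterov (2005). Algorithm 1 is a variant of ball acceleration (Carmon et al., 2020) with momentum damping (Carmon et al., 2022). Linearizing inside a ball follows Carmon et al. (2024), and comparing a model with its objective at a rescaled step follows Adil et al. (2019). Appendix D adapts the random chains of Woodworth and Srebro (2016) and Carmon et al. (2021). To our knowledge, the Gibbs distribution over multipliers, its two-vector summary and Lemmas B.4–B.7 are new.

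## B Preliminary Results

We use two published results.

**Fact B.1** (Lovász and Vempala, 2007, Lemmas 5.5 and 5.7). *A real random variable $X$ with a log-concave density, mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(|X|>t)\le e^{1-t}$ for all $t\ge0$.*

**Fact B.2** (Allen-Zhu, 2018, Section 5). *Let $h_i$ be convex and $L_i$-smooth on $\mathbb R^d$, let $\bar L=\frac1N\sum_iL_i$, and let $\psi$ be closed and $\rho$-strongly convex. Katyusha with batch size $S\le N$ reduces the expected optimality gap of $\frac1N\sum_ih_i+\psi$ to a fraction $\zeta\le\frac12$ of its initial value using*
$$O\big(\big(N+S\sqrt{\bar L/\rho}+\sqrt{N\bar L/\rho}\big)\log(1/\zeta)\big)$$
*component gradients. These are requested in full passes or in batches of $S$, sampled proportionally to $L_i$. The function $\psi$ is accessed through its proximal map.*

We also use that Moreau envelopes such as $\ell_i(\cdot,s)$ are convex and $1$-smooth, with $\nabla_z\ell_i(z,s)=z-x_i(z,s)$. Every convex $1$-smooth function $h$ satisfies
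$$\tfrac12\|\nabla h(z)-\nabla h(z')\|^2\le h(z)-h(z')-\langle\nabla h(z'),z-z'\rangle\le\tfrac12\|z-z'\|^2.\tag{7}$$

Since $M=6H\kappa^2/\varepsilon$, a large $C$ ensures that $H\ge4$, $2M\le2^H$ and $2+\log(NM)\le H$. It also makes $\tau/q$ smaller than any prescribed inverse polynomial in $H$ and $\kappa$. The absolute constants in the lemmas below do not depend on $C$.

**Lemma B.3 (Smoothing).** *Let $\varphi_i(w)=\max_{s\in[0,M]}u_i(w,s)$.*

*(i) We have*
$$\varphi_i(w)=\min_{x\in\mathcal X_i}\Big\{M(f_i(x)-\nu_i)_++\tfrac12\big(\|x-z\|^2-\gamma_i\big)\Big\}.\tag{8}$$
*The minimum is attained at $x_i(z,s_i)$ for any maximizer $s_i$, and $\varphi_i$ is $1$-smooth in $z$.*

*(ii) $F$ is convex and differentiable, and $F\le\max_i\varphi_i\le F+1+\log(NM)$.*

*(iii) Any two values of $F$ on $\mathbb B(0,4R)\times\mathcal C$ differ by at most $8M$.*

*Proof.* (i) Apply the minimax theorem to $s(f_i(x)-\nu_i)+\frac12\|x-z\|^2$ on $\mathcal X_i\times[0,M]$. A minimizer in (8) forms a saddle point with $s_i$, so it equals $x_i(z,s_i)$ by strong convexity. Formula (8) shows that $\varphi_i$ is a Moreau envelope in $z$.

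(ii) Each $u_i(\cdot,s)$ is convex and continuously differentiable, with gradients locally bounded uniformly in $s$. Hence $F$ is convex and differentiable. The first inequality is immediate. Since $|f_i-\nu_i|\le1$, the function $u_i(w,\cdot)$ is $1$-Lipschitz. It is therefore at least $\varphi_i(w)-1$ on an interval of length $1$, which gives the second inequality.

(iii) On this set, $u_i(\cdot,s)$ varies by at most $\frac12(5R)^2+M+2R^2\le8M$. ∎

In the next three lemmas, fix an anchor $w^0\in\mathcal W$. Define
$$U=\varphi_i(w^0)-u_i(w^0,s),\qquad\Xi=1+|X|+\sqrt U.$$

**Lemma B.4 (The residual is small for every loss).** *For every $i$,*
$$\|\tilde g_i\|^2\le2,\qquad\mathbb E_i\|\xi_i\|^2\le2,\qquad\|\xi_i\|\le\sqrt2\,\Xi,\qquad\mathbb E_ie^{\Xi/2}\le17.$$
*In particular, $\mathbb E_i[e^{\Xi/4}\mathbf 1_{\Xi>H}]\le\tau$.*

*Proof.* By (4), $\ell_i$ is concave in $s$. So $U$ is convex and nonnegative, and it vanishes at some point $s_0$. The density of $s$ is proportional to $e^{-U}$, so Fact B.1 applies to $X$.

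For $b\in(0,1)$, convexity gives $U(s_0+b(s-s_0))\le bU(s)$. A change of variables then gives $\int e^{-bU}\le b^{-1}\int e^{-U}$, that is, $\mathbb E_ie^{(1-b)U}\le1/b$. Thus $\mathbb E_ie^{U/2}\le2$. Jensen's inequality, followed by $b\to1$, gives $\mathbb E_iU\le1$.

Let $g^\circ=\nabla_z\varphi_i(w^0)$, and let $w^v$ be $w^0$ with $z^0$ replaced by $z^0+v$. Convexity of $u_i$ and smoothness of $\varphi_i$ give
$$u_i(w^0,s)+\langle g_i(s),v\rangle\le u_i(w^v,s)\le\varphi_i(w^v)\le\varphi_i(w^0)+\langle g^\circ,v\rangle+\tfrac12\|v\|^2.$$
Taking $v=g_i(s)-g^\circ$ yields $\|g_i(s)-g^\circ\|^2\le2U$. The functions $1$ and $X$ are orthonormal under $\mathbb E_i$, and $\xi_i$ is orthogonal to both. Therefore
$$\|\bar g_i-g^\circ\|^2+\|\tilde g_i\|^2+\mathbb E_i\|\xi_i\|^2=\mathbb E_i\|g_i-g^\circ\|^2\le2.$$
This proves the first two bounds. The third follows from $\|\xi_i\|\le\|g_i-g^\circ\|+\|\bar g_i-g^\circ\|+|X|\,\|\tilde g_i\|$.

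Fact B.1 gives $\mathbb E_ie^{3|X|/4}\le1+3e<10$. Since $\frac32\sqrt U\le\frac U2+\frac98$, we also have $\mathbb E_ie^{3\sqrt U/2}\le2e^{9/8}<10$. Hölder's inequality with exponents $3/2$ and $3$ gives $\mathbb E_ie^{\Xi/2}\le10\sqrt e<17$. The last claim follows from $e^{\Xi/4}\mathbf 1_{\Xi>H}\le e^{-H/4}e^{\Xi/2}$. ∎

Now draw $i$ with probability $p_i$. Write $\mathbb E=\sum_ip_i\mathbb E_i$ and $\Lambda(B)=\log\mathbb Ee^B$. The functional $\Lambda$ is convex, and $\Lambda(0)=0$. We drop the indices $i,s$ and put $A(w)=\alpha_i(w)+\beta_i(w)X$. The definitions give
$$u(w)-u(w^0)=A(w)+Y(z)+D(z),\qquad F(w)-F(w^0)=\Lambda\big(u(w)-u(w^0)\big).\tag{9}$$
On $\mathcal W$ we have $\|z-z^0\|\le2r$. By (7) and Lemma B.4,
$$\mathbb E_iY=0,\qquad\mathbb E_iY^2\le8r^2,\qquad0\le D\le2r^2,\qquad|Y+D|\le4r\,\Xi=\frac{\Xi}{2H}.\tag{10}$$
The quantity $e^t-1-t$ is at most $t^2$ for $|t|\le1$, and at most $e^{|t|}$ for all $t$. Using $\log x\le x-1$ and splitting on the event $\Xi\le H$, we obtain
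$$\Lambda(B)\le\mathbb EB+\mathbb EB^2+\tau\qquad\text{whenever }|B|\le\Xi/H.\tag{11}$$

**Lemma B.5 (The model).**

*(i) Each $Q_i$ is convex and $41$-smooth on $\mathbb R^d$.*

*(ii) On $\mathcal W$, the function $\Phi$ is convex and $\frac12\Lambda(2A)\le\Phi\le\frac14\Lambda(4A)+\tau$.*

*(iii) $\mathcal M(w^0)=P(w^0)$, and $P\le\mathcal M+\tau$ on $\mathcal W$.*

*Proof.* (i) The function $D$ is nonnegative, convex and $1$-smooth in $z$, and $\|\nabla D\|^2\le2D$ by (7). The function $\chi$ is convex and increasing, with $\chi'\le9$ and $\chi''=8\cdot\mathbf 1_{[0,1]}$ almost everywhere. So $\chi\circ D$ is convex, and its gradient $\chi'(D)\nabla D$ has Lipschitz constant at most $9+8\cdot2=25$. The term $4\mathbb E_iY^2$ has Hessian $8\mathbb E_i[\xi_i\xi_i^\top]\preceq16I$.

(ii) Since $\sigma_i\le M/2$ and $\|\tilde g_i\|\le\sqrt2$, we have $|2\beta_i|\le2M\le2^H$. So $\hat m_i(2\beta_i)$ is defined. The function $m_i$ is convex and nonnegative, with $m_i(0)=0$. Its interpolant is therefore convex and at least $m_i$. This proves convexity of $\Phi$ and the lower bound.

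For $2^j\le b\le2^{j+1}$ within the grid, convexity gives
$$\hat m_i(b)\le b\,\frac{m_i(2^{j+1})}{2^{j+1}}\le\tfrac12m_i(2b).$$
The same argument applies to negative $b$. For $|b|\le2^{-H}$, we have $\hat m_i(b)\le2^{1-H}\max m_i(\pm\frac12)\le2^{1-H}\log17\le\tau$. Thus $\hat m_i(b)\le\frac12m_i(2b)+\tau$ throughout. Concavity of the square root now gives
$$\Phi\le\tau+\tfrac12\log\sum_ip_i\sqrt{e^{4\alpha_i+m_i(4\beta_i)}}\le\tau+\tfrac14\Lambda(4A).$$

(iii) Both $\Phi$ and the $Q_i$ vanish at the anchor. By (9), (10), (11) and part (ii),
$$F(w)-F(w^0)\le\tfrac12\Lambda(2A)+\tfrac12\Lambda(2Y+2D)\le\Phi(w)+\mathbb E[D+4D^2+4Y^2]+\tau.$$
Since $D\le1$ on $\mathcal W$, the expectation equals $\sum_ip_iQ_i(z)$. ∎

**Lemma B.6 (The gap controls the model error).** *Let $w^*$ minimize $P$ on $\mathcal W$, and let $\Gamma=P(w^0)-P(w^*)$. For an absolute constant $C_1\ge1$,*
$$\mathbb E\big[Y(z^*)^2+D(z^*)^2\big]\le C_1(H^2\Gamma+\tau).$$

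*Proof.* Throughout, $Y$ and $D$ are evaluated at $z^*$. Put $Z=u(w^*)-u(w^0)-F(w^*)+F(w^0)$. By (9), $\mathbb E^*[\,\cdot\,]=\mathbb E[e^Z\,\cdot\,]$ is an expectation, and $\nabla F(w^*)=\mathbb E^*\nabla u(w^*)$. Define the reverse remainder
$$D'=\ell_i(z^0,s)-\ell_i(z^*,s)-\langle\nabla_z\ell_i(z^*,s),z^0-z^*\rangle\ge0.$$
First-order optimality of $w^*$ and convexity of the regularizer give
$$\Gamma\ge F(w^0)-F(w^*)-\langle\nabla F(w^*),w^0-w^*\rangle=\mathbb E^*Z+\mathbb E^*D'.$$
Moreover, $0\le\mathbb E(e^{Z/2}-1)^2=2-2\mathbb E^*e^{-Z/2}\le\mathbb E^*Z$. Since $|e^{t/2}-1|\ge\frac13\min\{|t|,1\}$, we conclude that
$$\mathbb E^*D'\le\Gamma,\qquad\mathbb E(e^{Z/2}-1)^2\le\Gamma,\qquad\mathbb E\min\{Z^2,1\}\le9\Gamma.\tag{12}$$

**Bound on $D$.** Convexity and (7) give
$$D\le\langle\nabla_z\ell_i(z^*,s)-g_i(s),z^*-z^0\rangle\le2r\sqrt{2D'}.$$
Using $1\le2e^Z+2(e^{Z/2}-1)^2$ together with (10) and (12), we get
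$$\mathbb ED^2\le16r^2\Gamma+8r^4\Gamma\le\Gamma.\tag{13}$$

**Bound on $Y$.** Fix $i$ and let $k_i=\mathbb E_i\min\{Z^2,1\}$. If $k_i\ge1/10$, then $\mathbb E_iY^2\le8r^2\le10k_i$.

Suppose $k_i<1/10$. By (9), $Z=a+\beta X+Y+D$, where the constants $a,\beta$ depend on $i$. By (10), $\mathbb E_i(Y+D)^2\le17r^2<1/10$. So, with probability at least $4/5$, both $|Z|<1$ and $|Y+D|<1$ hold, and then $|a+\beta X|\le2$.

The density of $X$ is at most $1$, which forces $|\beta|\le5$. Since $|X|\le2$ with probability at least $3/4$, the two events intersect, and $|a|\le12$. Hence $|Z|\le13\,\Xi$ everywhere.

On $\{\Xi\le H\}$ we have $Z^2\le169H^2\min\{Z^2,1\}$. On the complement we use $\Xi^2\le32e^{\Xi/4}$ and Lemma B.4. This gives
$$\mathbb E_iZ^2\le169H^2k_i+5408\,\tau.$$
Finally, $Y$ is orthogonal to $1$ and $X$, so
$$\mathbb E_iY^2\le\mathbb E_i(a+\beta X+Y)^2\le2\mathbb E_iZ^2+2\mathbb E_iD^2.$$
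Average the two cases with weights $p_i$, and apply (12) and (13). ∎

**Lemma B.7 (Ball oracle).** *Suppose $\mathbb B(y,r)\subseteq\mathbb B(0,4R)$. With probability at least $1-J\tau$, Algorithm 2 returns $w'\in\mathcal W$ with $P(w')\le\min_{\mathcal W}P+O(H^2\tau)$. Its number of rounds is*
$$\tilde O\Big(\frac1{\sqrt\rho}+\frac{N+\sqrt{N/\rho}}S\Big).$$

*Proof.* Consider one repetition, in the notation of Lemma B.6. Let $a=1/(40C_1H^2)$ and $w_a=(1-a)w^0+aw^*$. The function $A$ is linear in $w-w^0$, so (9) gives the convex combination
$$4A(w_a)=4a\big(u(w^*)-u(w^0)\big)+\tfrac12\big(-8a(Y+D)\big)+\big(\tfrac12-4a\big)\cdot0.$$
Apply Lemma B.5(ii), convexity of $\Lambda$, and (11) with $B=-8a(Y+D)$:
$$\Phi(w_a)\le a\big(F(w^*)-F(w^0)\big)-a\,\mathbb ED+16a^2\,\mathbb E[Y^2+D^2]+2\tau.$$
Since $Y(z_a)=aY$ and $0\le D(z_a)\le aD$, we also have
$$\sum_ip_iQ_i(z_a)\le a\,\mathbb ED+4a^2\,\mathbb E[Y^2+D^2].$$
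The terms $a\,\mathbb ED$ cancel in the sum. Convexity of the regularizer and Lemma B.6 give
$$\min_{\mathcal W}\mathcal M\le P(w^0)-a\Gamma+20a^2C_1(H^2\Gamma+\tau)+2\tau\le P(w^0)-\frac a2\Gamma+3\tau.$$
If $\mathcal M$ is minimized to error $\tau$, Lemma B.5(iii) bounds the new gap by $(1-\frac a2)\Gamma+5\tau$. The first gap is at most $8M$ by Lemma B.3(iii). After $J$ repetitions, the gap is at most $8Me^{-aJ/2}+10\tau/a=O(H^2\tau)$.

To minimize $\mathcal M$, apply Fact B.2 with $h_i=Np_iQ_i$, so that $\bar L=41$, and with
$$\psi(z)=\min_{(\nu,\gamma)\in\mathcal C_V}\Phi(z,\nu,\gamma)+\frac\rho2\|z-y\|^2\quad\text{on }\mathbb B(y,r),\qquad\psi=+\infty\text{ elsewhere}.$$
The function $\psi$ is closed, $\rho$-strongly convex and known to the server. The server completes the resulting $z$ with a minimizing profile.

As long as earlier repetitions have succeeded, the initial gap of $\mathcal M$ is at most $\Gamma+\tau\le9M$. We therefore take $\zeta=\tau^2/(9M)$, for which $\log(1/\zeta)=O(H)$. By Markov's inequality, the error exceeds $\tau$ with probability at most $\tau$. A union bound and Fact B.2 complete the proof. ∎

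## C Proof of Theorem 4.2

The minimum in (3) is attained at a point with $\|z^\star\|\le R$. Indeed, projecting $z$ onto $\mathbb B(0,R)$ preserves feasibility, and the remaining feasible set is compact. Let $w^\star=(z^\star,\nu^\star,\gamma^\star)$ be such an optimum. By (8) and Lemma B.3(ii), $F(w^\star)\le0$.

Put $h=\theta r/(11T)$. The quantity $\rho_{\min}h^2/2=r^2/(726R^2T^2)$ is at least an inverse polynomial in $H$ and $\kappa$. So the error in Lemma B.7 is at most $\rho_th^2/2$ in every call. The number of calls is polynomial in $H$ and $\kappa$. Hence, with probability at least $1-q$, every call satisfying the hypothesis of Lemma B.7 achieves this accuracy. We work on that event.

**Step 1: every level $V\ge\mathrm{OPT}$ is accepted.** Here $w^\star\in\mathbb R^d\times\mathcal C_V$. Suppose $V$ is rejected. Algorithm 1 always keeps its best point, so $\Delta_t=F(w_t)-F(w^\star)$ and $\Delta'=F(w')-F(w^\star)$ exceed $1$ at every iteration.

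Call a step *short* if $\|z'-y_t\|\le r/2$, and *long* otherwise. Let $n_t$ be the number of long steps before time $t$, and define
$$\Psi_t=\frac{2(1-\theta)\Delta_t}{\theta^2\rho_t}+\|v_t-z^\star\|^2.$$
We prove by induction that
$$\Psi_t\le2R^2+\frac tTR^2-\frac{n_t\theta R^2}{16},\qquad\|z_t-z^\star\|\le3R.\tag{14}$$
At $t=0$ this follows from $\Delta_0\le8M$. Assume it holds at time $t$. Then $\|v_t-z^\star\|\le2R$, so $\|y_t-z^\star\|\le3R-\theta R$. Since $r\le\theta R$, we have $\mathbb B(y_t,r)\subseteq\mathbb B(z^\star,3R)\subseteq\mathbb B(0,4R)$. Thus Lemma B.7 applies, and $\|z_{t+1}-z^\star\|\le3R$.

Write $\rho=\rho_t$, and let $\bar F(z)=\min_{(\nu,\gamma)\in\mathcal C_V}F(z,\nu,\gamma)$, a finite convex function. Let $\hat z$ minimize $\bar F+\frac\rho2\|\cdot-y_t\|^2$ on $\mathbb B(y_t,r)$. Strong convexity and the accuracy of $w'$ give
$$\|z'-\hat z\|\le h,\qquad F(w')\le\bar F(\hat z)+2\rho rh.$$
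By Lagrange duality, $\hat z$ minimizes $\bar F+\frac{\rho'}2\|\cdot-y_t\|^2$ on $\mathbb R^d$ for some $\rho'\ge\rho$. On a short step, $\hat z$ is interior to the ball, so we may take $\rho'=\rho$.

Put $\hat v=v_t+(\hat z-y_t)/\theta$. Compare $\hat z$ with $(1-\theta)z_t+\theta z^\star$, using $\rho'$-strong convexity and convexity of $\bar F$:
$$\Delta'-(1-\theta)\Delta_t\le2\rho rh+\frac{\rho'\theta^2}2\,\Omega,\qquad\Omega:=\|v_t-z^\star\|^2-\|\hat v-z^\star\|^2-\|\hat v-v_t\|^2.\tag{15}$$
We claim that the first term of $\Psi$ increases by at most $\Omega+4rh/\theta^2$. On a short step, this follows from (15), $\Delta_{t+1}\le\Delta'$ and $\rho_{t+1}=(1-\theta)\rho$. On a long step, it follows from (15) and
$$(1-\theta)(\Delta_{t+1}-\Delta_t)=(1-\theta)\min\{0,\Delta'-\Delta_t\}\le\frac\rho{\rho'}\big(\Delta'-(1-\theta)\Delta_t\big),$$
where we used $\Delta'\ge0$.

For the second term, note that $\|v_{t+1}-\hat v\|\le h/\theta$ and $\|\hat v-z^\star\|\le2R+r/\theta\le3R$. Therefore
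$$\Psi_{t+1}-\Psi_t\le-\|\hat v-v_t\|^2+\frac{4rh}{\theta^2}+\frac{6Rh}\theta+\frac{h^2}{\theta^2}\le-\|\hat v-v_t\|^2+\frac{R^2}T.$$
On a long step $\|\hat z-y_t\|\ge r/4$, so $\|\hat v-v_t\|^2\ge r^2/(16\theta^2)=\theta R^2/16$. This proves (14).

Since $\Psi_t\ge0$, there are at most $48/\theta$ long steps. Since $\rho_0/\rho_{\min}=48M$, it takes at most $\lceil\log(48M)/\theta\rceil$ short steps to reach $\rho_t\le\rho_{\min}$. This therefore happens before time $T$. At that time, (14) and $\theta\le\frac12$ give
$$\Delta_t\le\frac{3R^2\theta^2\rho_{\min}}{2(1-\theta)}\le1,$$
a contradiction.

**Step 2: the output is a solution.** By Step 1, the level $V=1$ is accepted and every rejected level is below $\mathrm{OPT}$. So bisection ends with a point $w$ satisfying $W(\nu,\gamma)\le\mathrm{OPT}+\varepsilon$ and $F(w)\le1$. Lemma B.3(ii) gives $\varphi_i(w)\le H$ for all $i$. The output $x_i$ attains the minimum in (8), so
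$$\|x_i-z\|^2\le\gamma_i+2H=\gamma_i+\eta,\qquad f_i(x_i)-\nu_i\le\frac{H+2R^2}M\le\varepsilon.$$

**Step 3: communication.** There are $\tilde O(1/\theta)=\tilde O(\kappa^{2/3})$ calls to Algorithm 2, each with $\rho^{-1/2}\le\sqrt3\,\theta R$. The length of each call is fixed in advance, whether or not it succeeds. By Lemma B.7, the total number of rounds is
$$\tilde O\Big(R+\frac{N/\theta+\sqrt NR}S\Big)=\tilde O\Big(\kappa+\frac{\mathcal B}S\Big),\qquad\mathcal B:=N\kappa^{2/3}+\sqrt N\kappa.$$
Run the method with cohort size $S'=\min\{S,\lceil\mathcal B/\kappa\rceil\}$. The round bound is unchanged, and the number of contacts is $\tilde O(S'\kappa+\mathcal B)=\tilde O(\mathcal B)$.

A request contains at most the anchor $(z^0,\nu_i^0,\gamma_i^0)$ and one query point. A reply is a summary or one gradient. This gives the stated message size. ∎

## D Proof of Theorem 4.3

**Construction.** Write points of $\mathbb R^d$ as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Draw a uniformly random orthonormal system $v_1,\dots,v_k$ in $\mathbb R^{d-1}$, and put $a=R/\sqrt{2k}$. For $j=1,\dots,k$, *link* $j$ is the constraint
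$$\langle v_j,x\rangle\ge\langle v_{j-1},x\rangle-\frac a{4k},$$
with the convention that $\langle v_0,x\rangle$ means $a$. Link $j$ is given to a device $I_j$ whose index has the parity of $j$.

- For the round bound, take $I_j\in\{1,2\}$ and $k=\lfloor\kappa/12\rfloor$.
- For the contact bound, draw the $I_j$ independently and uniformly from their parity classes, and take $k=\lfloor\max\{\kappa^{2/3}/4,\ \kappa/(8\sqrt N)\}\rfloor$.

In both cases the number $n$ of devices holding links satisfies $64nk^2\le\kappa^2$. For the second case, use $n\le\min\{N,k\}$. For small $c$ we also have $k\ge20$.

Let $E_i'$ be the set of $x\in\mathbb B(0,R/\sqrt2)$ satisfying the links of device $i$. Put $E_i=E_i'\times\{(-1)^i\sqrt\gamma\}\subseteq\mathbb B(0,R)$. We use two families of instances:

- (a) $\mathcal X_i=E_i$ and $f_i=0$.
- (b) $\mathcal X_i=\mathbb B(0,R)$ and $f_i=\operatorname{dist}(\cdot,E_i)^2/(4R^2)$, for the smooth case.

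In both families, the global model $(a\sum_jv_j,0)$ shows that the problem is feasible with $\mathrm{OPT}=0$.

**A solution must find $v_k$.** Every $(\varepsilon,\eta)$-solution satisfies $\operatorname{dist}(z,E_i)^2\le\gamma+2\eta$ for all $i$. This is immediate in (a). In (b), we have $f_i(x_i)\le2N\varepsilon$, so $\operatorname{dist}(x_i,E_i)\le\eta/(4R)$, and the triangle inequality gives the claim.

Write $z=(x,t)$. Both signs $(-1)^i$ occur, so $t^2+2|t|\sqrt\gamma\le2\eta$. Hence $(t\pm\sqrt\gamma)^2\ge\gamma-2\eta$, and $\operatorname{dist}(x,E_i')^2\le4\eta$ for all $i$. In particular, $\|x\|\le3R$.

Let $c_j\ge0$ be the violation of link $j$ at $x$. The links of one device have orthogonal normals of squared length at most $2$. Their squared violations therefore sum to at most $8\eta$. By telescoping and Cauchy–Schwarz,
$$\frac{3a}4-\langle v_k,x\rangle\le\sum_jc_j\le\sqrt{8\eta nk}\le\frac a2.$$
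So every solution has $\langle v_k,x\rangle\ge a/4$.

**Replies depend only on projections.** Let $\tilde E_i\supseteq E_i$ be obtained by dropping some links, and let $\Pi$ be the projection onto $\tilde E_i$. We claim that if $\Pi(\lambda z)\in E_i$ for all $\lambda\in[0,1]$, then $\tilde E_i$ and $E_i$ give the same oracle reply at $z$.

This is clear in (a). In (b), the minimizer $x$ of (4) for $\tilde E_i$ satisfies
$$\frac s{2R^2}(x-\Pi x)+(1+\mu)x=z\quad\text{for some }\mu\ge0.$$
So $z/(1+\mu)$ lies on the ray from $\Pi x$ through $x$, and $\Pi x=\Pi(z/(1+\mu))\in E_i$. The two losses then agree at $x$. The loss for $E_i$ is pointwise at least as large, so $x$ is its minimizer too.

**Truncated experiment.** Suppose the algorithm uses fewer than $k$ rounds in the first construction, or fewer than $Nk/32$ contacts in the second. Its number of oracle calls is then bounded independently of $d$.

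Keep a counter $m$, initially $1$. In each round, answer all calls using only links $1,\dots,m$. Increase $m$ by one at the end of the round if device $I_m$ was contacted.

Condition on the algorithm's random seed and on $I_1,\dots,I_k$. Consider a round with counter $m$.

- The history before the round depends only on $v_1,\dots,v_{m-1}$.
- For a device $i\ne I_m$, its queries and truncated projections depend only on the same vectors. Its dropped links involve only vectors $v_j$ with $j\ge m$.
- For device $I_m$, they depend only on $v_1,\dots,v_m$. By parity, its dropped links involve only vectors $v_j$ with $j\ge m+1$.

In both cases, each vector in a dropped link is conditionally uniform on the unit sphere of a subspace of dimension at least $d-1-k$. Its inner product with any bounded vector determined by the conditioning tends to $0$ in probability as $d\to\infty$, uniformly in that vector.

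The curve $\lambda\mapsto\Pi(\lambda z)$ is $KR$-Lipschitz, so it has an $a/(16k)$-net whose size does not depend on $d$. Take a union bound over rounds, devices, calls, values of $m$, net points and indices $j$. With probability $1-o(1)$, all these inner products along the curves are at most $a/(8k)$ in absolute value. Every dropped link is then satisfied, and the truncated and true runs coincide.

If the run ends with $m\le k$, its output depends only on $v_1,\dots,v_{k-1}$. The probability that this happens and the output satisfies both $\|x\|\le3R$ and $\langle v_k,x\rangle\ge a/4$ is $o(1)$. Up to probability $o(1)$, success therefore requires $k$ increments of the counter.

**Counting.** Each round gives at most one increment, which proves the round bound.

For the contact bound, we no longer condition on the $I_j$. The history before stage $m$ is independent of $I_m$. During that stage, replies do not depend on $I_m$ until that device is contacted. Since $I_m$ is uniform on at least $\lfloor N/2\rfloor$ devices, the stage needs at least $N/8$ contacts with conditional probability at least $1/2$.

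By stochastic domination and Hoeffding's inequality, completing $k$ stages needs at least $Nk/32$ contacts with probability at least $1-e^{-k/8}>0.9$. An algorithm with fewer contacts thus succeeds with probability at most $0.1+o(1)$ on the random instance. Finally, $Nk=\Omega(N\kappa^{2/3}+\sqrt N\kappa)$. ∎

## E Proofs of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** Apply Theorem 4.2 with $S=N$ and
$$\eta=\min\big\{R^2,\ 2\sqrt\gamma\,\varepsilon/G+(\varepsilon/G)^2\big\}.$$
The output has average loss at most $\mathrm{OPT}+2\varepsilon$, and $\|x_i-z\|\le\sqrt{\gamma_i}+\varepsilon/G$ for all $i$. Project $z$ onto $\mathcal X$, which increases none of these distances. Then move each $x_i$ toward $z$ by at most $\varepsilon/G$, until its constraint holds. This raises each loss by at most $\varepsilon$. Substituting $\eta$ into $\tilde O(R/\sqrt\eta)$ gives the stated bound. ∎

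**Proof of Corollary 4.5.** Add $N$ further components to (5):
$$u_{N+i}(w,s)=\frac{f_i(z)-\mu_i}{L}.$$
Each is convex, $1$-smooth in $z$, affine in $\mu$ and constant in $s$. For $\|z\|\le4R$, it varies by at most $2/L\le2R^2\le8M$.

For these components we have $\varphi_{N+i}=u_{N+i}$, $U=0$, $\tilde g_{N+i}=\xi_{N+i}=0$ and $\beta_{N+i}=0$. We set
$$\alpha_{N+i}(w)=\frac{\langle\nabla f_i(z^0),z-z^0\rangle-(\mu_i-\mu_i^0)}{L}.$$
Then (9) holds, and Appendices B and C apply with $2N$ components and an optimum satisfying $\|z^\star\|\le R$. The bound $\varphi_{N+i}(w)\le H=\eta/2$ from Step 2 reads $f_i(z)\le\mu_i+L\eta/2$. Both $L\eta$ and $LR^2$ are unchanged by the choice of the unit of length, so the conclusion holds in the original units. ∎
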